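# Interprocessor delays as a summable perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the Borkar–Phansalkar convergence theorem for distributed recursive algorithms with random delays. Two provisos left implicit in the original statement are supplied and shown to be necessary.

**Keywords.** Distributed algorithms; random delays; summable perturbations; strict Liapunov systems.

## 1. Introduction

When a recursive algorithm is shared among several processors, each of them works with outdated values of the other components. Borkar & Phansalkar (1994, theorem 2) showed that the stepsize $1/n$ makes such delays harmless, provided that they have a bounded moment of some positive order and the limiting differential equation is a strict Liapunov system. Their proof cuts time into blocks and compares three curves on each: the interpolated iterates, an Euler polygon and an exact trajectory. It controls the delays by a martingale convergence theorem and a truncation estimate, and ends by invoking a theorem of Hirsch (1989) on perturbed trajectories.

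Later treatments, which also allow noise, retain the comparison over blocks (Borkar 1998, 2008; Redder *et al* 2023). The last step is now usually supplied by the chain recurrence theory of Benaïm (1996). Redder *et al* show that the delays are $o(n)$ with probability one, assuming that they grow by at most one unit per step. That shortcut is unavailable in the original model, where a delay may equal $n$ infinitely often.

Here we compare each single step with the exact flow. One expectation shows that the discrepancies have a finite sum. The Liapunov function, corrected by the tail of this sum, is then monotone along the iterates, and the classical argument of LaSalle (1960) applies to them directly. No martingales, interpolated curves or theorems on perturbed trajectories or chain recurrence are needed. The only standard tools used are monotone convergence and Gronwall's inequality for the unperturbed equation.

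The ingredients have precedents. Yoshizawa (1963) used Lipschitz Liapunov functions to treat integrable perturbations of differential equations. Chains with a small total jump go back to Easton (1978), and the inequality in our lemma 3 is used for them by Abbondandolo *et al* (2015, proposition 1.6). Invariance of the limit set, our lemma 2, is well known (Benaïm 1996). The separation of short and long delays is in lemma 3 of Borkar & Phansalkar, and Zhou *et al* (2021) use summable delay errors for gradient descent with deterministic delays. Our contribution is to observe that the original moment condition makes the whole error absolutely summable, so that these elementary arguments suffice.

Section 2 sets out the model and explains how the theorem must be read. Section 3 contains the entire proof. Section 4 comments on its scope.

## 2. Problem description

Give $R^d$ the maximum norm, and let $F:R^d\to R^d$ satisfy
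$$\|F(x)\|\le B,\qquad \|F(x)-F(y)\|\le K\|x-y\|,\qquad x,y\in R^d .$$
Starting from a given $X(0)$, the algorithm is
$$X_i(n+1)=X_i(n)+a(n)F_i\big(X_1(n-\tau_{i1}(n)),\dots,X_d(n-\tau_{id}(n))\big),\quad 1\le i\le d, \tag{1}$$
where the delays $\tau_{ij}(n)$ are random integers in $[0,n]$. The assumptions are those of Borkar & Phansalkar.

**(A1)** $a(0)=1$ and $a(n)=1/n$ for $n\ge1$.

**(A2)** For some $b,C>0$ and all $i,j,n$, with probability one,
$$E\big[\tau_{ij}(n)^b \,\big|\, X(m),\,m\le n;\ \tau_{pq}(k),\,k<n,\,1\le p,q\le d\big]\le C .$$

**(A3)** The equation $\dot x=F(x)$ is a strict Liapunov system. That is, its forward trajectories are bounded, the points of $E_F=\{x: F(x)=0\}$ are isolated, and some continuously differentiable $V:R^d\to[0,\infty)$ satisfies $\nabla V\cdot F<0$ outside $E_F$.

From (A2) we need only $E[\tau_{ij}(n)^b]\le C$. Since the delays are integers, we may decrease $b$, and we assume $b\le1$.

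Let $\phi_t$ be the flow of $\dot x=F(x)$. For $t>0$,
$$\|\phi_t(x)-\phi_t(y)\|\le e^{Kt}\|x-y\|, \tag{2}$$
$$\|\phi_t(x)-x-tF(x)\|\le KBt^2, \tag{3}$$
$$V(\phi_t(x))\le V(x),\ \text{ with equality only if } x\in E_F . \tag{4}$$
Here (2) is Gronwall's inequality, (3) follows by integrating $\|F(\phi_s(x))-F(x)\|\le KBs$, and (4) follows from (A3).

The basin of an equilibrium $q$ is $A(q)=\{x:\phi_t(x)\to q\}$. By a stable equilibrium we mean an asymptotically stable one, and we use only that $A(q)$ then contains a neighbourhood of $q$. We call $V$ proper if $V(x)\to\infty$ as $\|x\|\to\infty$.

The original theorem asserts that, with probability one, the iterates converge to a point of $E_F$, and that they converge to a stable equilibrium exactly when they visit its basin infinitely often. Two provisos, customary since Kushner & Clark (1978), are missing from this wording. The first assertion needs the iterates to be bounded. In the second, the visits must be to a compact subset of the basin. Without them both assertions are false, as the following examples show. The examples are not used in section 3.

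(i) *The iterates can escape.* Let $d=1$ and $X(0)=0$, with $F(x)=2|\cos x|$ for $x\ge0$ and $F(x)=2$ for $x<0$. Then (A3) holds with $V(x)=e^{-x}$. For $n\ge1$ let the delays be independent, equal to $n$ with probability $1/n$ and to $0$ otherwise. Then (A2) holds with $b=C=1$. By the second Borel–Cantelli lemma, with probability one $X(n+1)-X(n)=2/n$ infinitely often.

Suppose that on such a sample path the nondecreasing sequence $X(n)$ has a finite limit $z$. Each step is at least $F(X(n))/n$, so $F(z)=0$. For large $n$ the gap $g(n)=z-X(n)$ therefore satisfies
$$g(n+1)\le g(n)-\frac2n\sin g(n)\le\Big(1-\frac3{2n}\Big)g(n).$$
Thus $g(n)=O(n^{-3/2})$, whereas $g(n)\ge2/n$ infinitely often. This contradiction shows that $X(n)\to\infty$ with probability one.

Requiring $V$ to be proper does not help. Let $z_1<z_2<\cdots$ be the zeros of $F$. As $X(n)\to\infty$, we can choose $\ell_k\in(0,1)$ so small that, with probability at least $1/2$, no iterate falls in any interval $(z_k,z_k+\ell_k)$. Redefine $F$ to be linear on each half of these intervals, with the old values at the ends and the value $-\ell_k$ at the midpoint. The new $F$ is bounded and Lipschitz with isolated zeros, and on the event just described the iterates are unchanged. A proper strict Liapunov function is obtained from $V'=-\rho F$, where $\rho\ge1$ is continuous, equals $1$ where $F\ge0$, and makes $V$ rise by at least $2\pi+1$ across each interval where $F<0$.

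(ii) *The iterates can stay in a basin and converge to its boundary.* Let $d=2$, with no delays. Write $x=(u,v)$ and $w=v-u^2$. Let $h$ be the odd function with $h(w)=\min(w,2-w)$ for $w\ge0$, and put
$$F(x)=\min(1,e^{2-\|x\|})\,\big(-u/2,\ h(w)-u^2\big).$$
This map is bounded and Lipschitz. Up to a change of time, the differential equation is $\dot u=-u/2$, $\dot w=h(w)$. Hence (A3) holds with $V=u^2+(w^2-4)^2$, and $q=(0,2)$ is stable with $A(q)=\{w>0\}$. Define
$$u(n)=\prod_{k<n}\Big(1-\frac{a(k)}2\Big),\qquad w(n)=\sum_{k\ge n}\frac{a(k)^2u(k)^2}{4}\prod_{j=n}^k\frac1{1+a(j)} .$$
Then $0<u(n)\le1$, $0<w(n)<1$ and
$$w(n+1)=(1+a(n))w(n)-a(n)^2u(n)^2/4 .$$
Substitution shows that $X(n)=(u(n),\,w(n)+u(n)^2)$ solves (1). Every iterate lies in $A(q)$, yet $X(n)\to(0,0)$.

## 3. Main result

Define the one-step discrepancies and their tails by
$$\delta(n)=\|X(n+1)-\phi_{a(n)}(X(n))\|,\qquad \epsilon(n)=\sum_{k\ge n}\delta(k).$$
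Note that (1) gives $\|X(n+1)-X(n)\|\le Ba(n)$, whatever the delays.

**Lemma 1.** *With probability one, $\sum_n\delta(n)<\infty$.*

*Proof.* Fix $n\ge1$, let $\tau=\max_{i,j}\tau_{ij}(n)$, and write (1) as $X(n+1)=X(n)+Z/n$. If $\tau\le n/2$, each of the $\tau$ steps preceding time $n$ has length at most $2B/n$, so $\|Z-F(X(n))\|\le KB(2\tau/n)$. If $\tau>n/2$, we still have $\|Z-F(X(n))\|\le2B$. Since $0<b\le1$, in both cases
$$\|Z-F(X(n))\|\le(K+2)B\,(2\tau/n)^b .$$
Using (3) and $E[\tau^b]\le d^2C$, we get
$$E[\delta(n)]\le\frac{2(K+2)Bd^2C}{n^{1+b}}+\frac{KB}{n^2}.$$
By monotone convergence, $\sum_n\delta(n)$ has finite expectation. $\square$

The rest is deterministic. Fix a sample path on which the sum is finite, so that $\epsilon(n)\to0$. Let $L$ be the closed, possibly empty, set of limit points of $\{X(n)\}$.

**Lemma 2.** *If $z\in L$ and $t>0$, then $\phi_t(z)\in L$.*

*Proof.* Let $t_n=\sum_{k<n}a(k)$. For $n\ge m$ put $\Delta_n=\|X(n)-\phi_{t_n-t_m}(z)\|$. By (2), $\Delta_{n+1}\le e^{Ka(n)}\Delta_n+\delta(n)$. Hence
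$$\Delta_n\le e^{K(t_n-t_m)}\big(\|X(m)-z\|+\epsilon(m)\big).$$
Let $m\to\infty$ along a subsequence with $X(m)\to z$, and let $n$ be the first index with $t_n\ge t_m+t$. Then $t_n-t_m\to t$ and $\Delta_n\to0$, so $X(n)\to\phi_t(z)$ along these indices. $\square$

**Lemma 3.** *For each bounded set $D$ there is a $\Lambda\ge0$ such that*
$$W(n)=V(X(n))+\Lambda\,\epsilon(n)$$
*satisfies $W(n+1)\le W(n)$ whenever $X(n)\in D$.*

*Proof.* Let $\Lambda$ be a Lipschitz constant for $V$ on a ball containing all points within distance $B$ of $D$. If $X(n)\in D$, this ball contains $X(n+1)$ and $\phi_{a(n)}(X(n))$. By (4),
$$V(X(n+1))\le V\big(\phi_{a(n)}(X(n))\big)+\Lambda\delta(n)\le V(X(n))+\Lambda\delta(n).$$
Add $\Lambda\epsilon(n+1)$ to both sides. $\square$

**Theorem 1.** *Under* (A1)–(A3), *the following hold with probability one.*

(a) *The iterates converge to a single point of $E_F$ if and only if they are bounded.*

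(b) *They converge to a stable equilibrium $q$ if and only if they visit some compact subset of $A(q)$ infinitely often.*

*Proof.* Both "only if" statements are immediate.

(a) Apply lemma 3 with $D$ containing all the iterates. Then $W(n)$ is nonincreasing and nonnegative, so $V(X(n))$ converges and $V$ is constant on $L$. By lemma 2 and (4), $L\subset E_F$. Thus $L$ is a nonempty compact set of isolated points, and so is finite. The distance from $X(n)$ to $L$ tends to zero, as does the step length. Hence the point of $L$ nearest to $X(n)$ is eventually constant, and $X(n)$ converges to it.

(b) By hypothesis $L$ meets $A(q)$. Since $L$ is closed, lemma 2 gives $q\in L$. Take any $r>0$ so small that $A(q)$ contains the closed ball of radius $2r$ about $q$. By (4), $V>V(q)$ on $A(q)\setminus\{q\}$, so
$$\gamma=\min\{V(x): r\le\|x-q\|\le2r\}>V(q).$$
Apply lemma 3 with $D=\{x:\|x-q\|<r\}$. As $q\in L$, there is an $n>B/r$ with
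$$X(n)\in D,\qquad W(n)<\gamma . \tag{5}$$
For any such $n$ we have $\|X(n+1)-q\|\le2r$ and $V(X(n+1))\le W(n+1)<\gamma$, which forces $X(n+1)\in D$. By induction, (5) holds at all later times. Since $r$ was arbitrarily small, $X(n)\to q$. $\square$

Part (b) does not assume boundedness. Both parts are equivalences, so neither proviso excludes any sample path on which the asserted convergence takes place. Lemma 3 also gives a criterion under which the first proviso can be omitted.

**Corollary 1.** *If $V$ is proper, then with probability one either $X(n)$ converges to a point of $E_F$ or $\|X(n)\|\to\infty$. If in addition $\|\nabla V\|\le c(1+V)$ for some constant $c$, then the first alternative has probability one.*

*Proof.* Unless $\|X(n)\|\to\infty$, there is a point $z\in L$. Put $\gamma=V(z)+1$ and apply lemma 3 to the bounded set $D=\{V<\gamma\}$. We have $W(n)<\gamma$ for some $n$. This inequality implies $X(n)\in D$, and hence $W(n+1)<\gamma$. The iterates are therefore bounded, and theorem 1(a) applies.

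Under the additional hypothesis, $U=\log(1+V)$ has a global Lipschitz constant $\Lambda$. The proof of lemma 3, with $U$ in place of $V$, gives $U(X(n))\le U(X(0))+\Lambda\epsilon(0)$ for all $n$. As $U$ is proper, the iterates are bounded. $\square$

In particular, convergence holds without any proviso for the gradient systems considered by Borkar & Phansalkar, whose potentials are proper and have bounded gradient.

## 4. Concluding remarks

(i) The proof of theorem 1 uses only that $V$ is nonnegative, locally Lipschitz and satisfies (4). It therefore covers nondifferentiable Liapunov functions, such as the distance to a fixed point in the maximum norm.

(ii) Isolation of the equilibria enters only at the end of part (a). Without it, the same proof shows that bounded iterates approach a subset of $E_F$ on which $V$ is constant. No condition on the set of values $V(E_F)$ is required.

(iii) The simplification depends on the delays being the only source of randomness, as they are in the original theorem. With measurement noise, an extension mentioned in the closing remarks of Borkar & Phansalkar, the discrepancies are typically of order $1/n$ and lemma 1 fails. We make no claim about that case.
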